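# ACCELERATING PLANAR ORNSTEIN-UHLENBECK DIFFUSION ALONG CIRCLES AND CONVEX FLOW LINES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Damak, Franke and Yaakoubi made the spectral gap of planar Ornstein-Uhlenbeck diffusion arbitrarily large with measure preserving drifts whose flow lines are nested and strongly oscillating. We show that no oscillation is needed: the flow lines can be nested circles. We also determine the cost. Among drifts of speed at most $M$ which follow a single nested family of closed curves, the best $L^2$ relaxation rate has exact order $M^{1/3}$ for circles and $M^{1/2}$ for convex curves. If $M$ bounds the Gaussian $L^p$-norm instead, $2\le p<\infty$, the order for convex curves is $M^{p/(2p-1)}$. The lower bounds also hold for the spectral gap. The upper bounds concern the relaxation rate only.

## 1. Introduction.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^2$ and let $u$ be a bounded vector field with $\operatorname{div}(\varphi u)=0$. The diffusion

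$$dX(t)=-X(t)\,dt+u(X(t))\,dt+\sqrt2\,dB(t)$$

has equilibrium density $\varphi$. Hwang, Hwang-Ma and Sheu [10] showed that such a drift never decreases the spectral gap $\rho_u$. The effect of a large multiple of $u$ is governed by the $H^1$-eigenfunctions of $u\cdot\nabla$; see Constantin, Kiselev, Ryzhik and Zlatoš [4] and Franke, Hwang, Pai and Sheu [8].

Damak, Franke and Yaakoubi [5] constructed planar fields with arbitrarily large gap. Their flow lines form a single family of closed curves around the origin and oscillate more and more. The growing length of these curves yields a large Cheeger constant. Feng, Li, Liu and Xu [7] treated more general densities by means of cellular flows. Both works first send the amplitude to infinity, which leaves the size of the drift unspecified. On the torus, quantitative bounds for cellular flows are due to Iyer, Xu and Zlatoš [11] and to Iyer and Zhou [12]. Those flows use a growing number of vortices.

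This suggests a question about the flows of [5]. *Can a single vortex accelerate the diffusion without limit if its flow lines are not allowed to oscillate, and how fast must it then turn?* Convex curves have bounded Gaussian length, so the Cheeger argument gives only a bounded estimate. For circles centered at the origin one even has $\rho_u\le2$, since $|x|^2-2$ is an eigenfunction. Nevertheless, we will see that slightly eccentric circles suffice, and we find the optimal rates for circles and for convex curves.

The construction replaces oscillation by pinching. We cover the punctured plane by overlapping rings, each of which passes through a narrow neck. The necks lie alternately to the right and to the left of the origin. A function of small energy is almost constant across each neck, and the flow carries this information around the ring and on to the next neck.

Some ingredients have classical relatives. Keller [13] computed the large conductance of the gap between nearly touching circles. The use of nested circles was suggested by the fact, recalled in [9], that the osculating circles of a spiral admit no non-constant differentiable first integral. First integrals serve as test functions in [1] and [4]. The exponent $1/2$ also governs the effective diffusivity of cellular flows [3, 6]. The enhanced dissipation rates for a fixed planar flow in [2] are of a different nature, since they concern data with mean zero on every flow line.

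We do not treat flows with several vortices, and we do not know whether our upper bounds hold for $\rho_u$ itself.

### 1.1. Definitions and notation.

We write $d\gamma=\varphi\,dx$, $\ell$ for arc length, and $\ell_\varphi=\varphi\ell$. The norm of $L^p(\gamma)$ is $\|\cdot\|_{L^p}$, and $\|\cdot\|=\|\cdot\|_{L^2}$. A *drift* is a bounded continuous field $u$ with $\operatorname{div}(\varphi u)=0$. The operator

$$A_uf=\Delta f-x\cdot\nabla f+u\cdot\nabla f$$

has the same domain $\mathcal D\subset H^2_{loc}$ as $A_0$. It generates a Markov semigroup $P_t^u$ preserving $\gamma$, and

$$-\int (A_uf)\,Y\,d\gamma=\int(\nabla f\cdot\nabla Y+f\,u\cdot\nabla Y)\,d\gamma\qquad(f\in\mathcal D,\ Y\in H^1(\gamma)).\tag{1}$$

In particular $\operatorname{Re}\langle A_uf,f\rangle=-\|\nabla f\|^2$. The spectral gap and the *relaxation rate* are

$$\rho_u=-\sup\{\operatorname{Re}z;\ z\in\operatorname{sp}(A_u)\setminus\{0\}\},$$

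$$\kappa_u=\inf\Big\{\|(A_u-i\lambda)f\|;\ \lambda\in\mathbb R,\ f\in\mathcal D,\ \|f\|=1,\ \int f\,d\gamma=0\Big\}.$$

**Remark 1.** Wei [14, Theorem 1.3] proved that an m-accretive operator $H$ satisfies $\|e^{-tH}\|\le e^{\pi/2-t\Psi}$, where $\Psi=\inf\{\|(H-i\lambda)f\|;\ \lambda\in\mathbb R,\|f\|=1\}$. Also $\|e^{-i\lambda t}P^u_tf-f\|\le t\|(A_u-i\lambda)f\|$. Hence, on functions of mean zero,

$$1-\kappa_ut\le\|P_t^u\|\le e^{\pi/2-\kappa_ut}.$$

Thus $1/\kappa_u$ is the $L^2$ relaxation time up to absolute constants. By this bound and the Gaussian Poincaré inequality, $1\le\kappa_u\le\rho_u$.

A *nest* is the family of level curves of a $C^1$-function $\alpha:\mathbb R^2\setminus\{x_0\}\to\mathbb R$ which has no critical points and tends to $-\infty$ at $x_0$ and to $+\infty$ at infinity. These are nested simple closed curves around $x_0$. A drift *follows* the nest if it is tangent to all of them.

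### 1.2. Main results.

**Theorem 1.1.** *There are constants $c,C>0$ such that for all $M\ge1$*

$$cM^{1/3}\le\sup\{\kappa_u;\ u\text{ follows a nest of circles},\ \|u\|_{L^\infty}\le M\}\le CM^{1/3}.$$

*In particular, drifts following a nest of circles have arbitrarily large spectral gaps.*

**Theorem 1.2.** *Let $2\le p\le\infty$, and read $p/(2p-1)$ as $1/2$ for $p=\infty$. There are constants $c,C>0$, depending only on $p$, such that for all $M\ge1$*

$$cM^{\frac p{2p-1}}\le\sup\{\kappa_u;\ u\text{ follows a nest of convex curves},\ \|u\|_{L^p}\le M\}\le CM^{\frac p{2p-1}}.$$

Both lower bounds are realized by explicit smooth fields with compact support. The upper bound of Theorem 1.2 only uses that the curves have bounded Gaussian length (Proposition 3). So for a single nest, a larger exponent would require flow lines of unbounded length.

## 2. Construction of the pinched flow lines.

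The construction depends on a large parameter $n$, which will be the order of the relaxation rate. The constants $c,C>0$, and those implied by $\asymp$, do not depend on $n$ or on the position in the plane. Put

$$a(t)=\sqrt{2\log(1+e^t)},\qquad b=a'=\frac{1-e^{-a^2/2}}a,\qquad\omega(t)=\frac{e^t}{(1+e^t)^2}.$$

Direct computation gives

$$ab\,e^{-a^2/2}=\omega,\qquad b\le\min(a/2,1/a),\qquad\omega(t)\asymp e^{-|t|},\tag{2}$$

and shows that $\log a$, $\log b$, $\log\omega$ are 1-Lipschitz. Since $b'$ has the sign of $1+a^2-e^{a^2/2}$, the function $b$ first increases and then decreases. It tends to zero at $\pm\infty$.

We use two families of curves $r=R(a_0,a_1,\theta)$ in polar coordinates, both passing through $(-a_0,0)$ and $(a_1,0)$. They are distinguished by an index $\nu\in\{1,2\}$. Each comes with a $2\pi$-periodic function $w$, and we write $w_j(\theta)=w(\theta+j\pi)$.

* **Convex curves ($\nu=1$).** Let $w$ be smooth, even, non-decreasing on $[0,\pi]$ and zero on $[0,\pi/4]$, with $w_0+w_1=1$. Put $R=a_0w_0+a_1w_1$.
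* **Circles ($\nu=2$).** Let $w=(1-\cos\theta)/2$, and let $R$ be the positive root of $R^2+(a_0-a_1)R\cos\theta=a_0a_1$.

In both cases $R$ lies between $a_0$ and $a_1$, and

$$\partial R/\partial a_i=w_iS_i\qquad(i=0,1),$$

where $S_i$ is a smooth function of $(a_0/a_1,\theta)$ which equals $1$ when $a_0=a_1$. For circles, the divisibility holds because $\partial R/\partial a_i$ is smooth, even about $\theta=i\pi$, and zero there.

Fix $h\in(0,1/16]$ so small that, for $|\log(a_0/a_1)|\le4h$, the curves are strictly convex and $1/2\le S_i\le2$. Choose $k=\zeta^2$ with $\zeta\in C_c^\infty((-h/4,h/4))$ real and $\int k=1$. Put $k_j(s)=k(s-jh)$ for $j\in\mathbb Z$. For $i=0,1$ the functions

$$E_i(s)=\int_0^s\Big(2h\sum_{j\equiv i\ (2)}k_j-1\Big)$$

are $2h$-periodic and bounded by $2h$. Define

$$\delta(s)=(1+nb(s)^2)^{-\nu},\qquad t_i(s)=s+(1-\delta(s))E_i(s),$$

$$r(s,\theta)=R\big(a(t_0(s)),a(t_1(s)),\theta\big).$$

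The flow lines will be the curves $\theta\mapsto r(s,\theta)(\cos\theta,\sin\theta)$, $s\in\mathbb R$. Their spacing is described by

$$\sigma(s,\theta)=\delta(s)+\sum_jk_j(s)w_j(\theta).$$

**Lemma 2.1.** *These curves form a nest, and $(s,\theta)$ are smooth coordinates on $\mathbb R^2\setminus\{0\}$. One has $d\gamma=\omega(s)J\,ds\,d\theta$ with $J\asymp\sigma$, and*

$$r\asymp a(s),\quad\partial_sr\asymp b(s)\sigma,\quad|\partial_\theta r|\le Cr,\quad|\nabla s|\le\frac C{b(s)\sigma},\quad|\nabla\theta|\le\frac C{b(s)}.$$

*Proof.* Since $|t_i-s|\le2h$, we have $r=a(\tau)$ with $|\tau-s|\le2h$. From $|\delta'|\le4\delta$ we get $|\delta'E_i|\le\delta/2$. Therefore

$$t_i'=\delta-\delta'E_i+2h(1-\delta)\sum_{j\equiv i}k_j\asymp\delta+\sum_{j\equiv i}k_j,$$

$$\partial_sr=\sum_{i=0,1}w_iS_i\,b(t_i)\,t_i'\asymp b(s)\sigma.\tag{3}$$

So $r$ increases from $0$ to $\infty$ with $s$. The bound on $\partial_\theta r$ follows from the homogeneity of $R$. By (2), $J=\varphi\,r\,\partial_sr/\omega(s)\asymp\sigma$. Finally $|\nabla s|\le C/\partial_sr$ and $|\nabla\theta|=1/r$. $\square$

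**Remark 2.** For $\nu=2$ the centers of all circles lie within $2h$ of the origin. One may take $h$ as small as desired, at the expense of the constants.

Let $b_j,\omega_j,\delta_j$ be the values of $b,\omega,\delta$ at $jh$. The $j$-th *ring* is $\{s\in I_j\}$, where $I_j=[(j-\frac34)h,(j+\frac34)h]$. Consecutive rings overlap, and $k_i=0$ on $I_j$ for $i\ne j$. We put

$$\|F\|_j^2=\iint_{s\in I_j}|F|^2J\,ds\,d\theta,\qquad\text{so that}\qquad\sum_j\omega_j\|F\|_j^2\asymp\|F\|^2.$$

The neck of the ring is located by the probability density $p_j$, where

$$W_j=\delta_j+w_j,\qquad Z_j=\int_{-\pi}^{\pi}\frac{d\theta}{W_j},\qquad p_j=\frac1{Z_jW_j}.$$

Call $j$ *active* if $nb_j^2\ge1$. For large $n$, the active indices form a finite interval containing $0$. Let $\operatorname{osc}_jF(\theta)$ be the diameter of $\{F(s,\theta);\ s\in I_j\}$.

**Lemma 2.2.** *(i) One has $Z_j\asymp1+nb_j^2$ and $p_j\le CZ_j$.*

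*(ii) Every $H^1$-function $F$ satisfies*

$$\int(\operatorname{osc}_jF)^2\,d\theta\le Cb_j^2\|\nabla F\|_j^2,\qquad\int(\operatorname{osc}_jF)^2p_j\,d\theta\le\frac Cn\|\nabla F\|_j^2.$$

*The same holds on $I\times(-\pi,\pi)$ for any subinterval $I\subset I_j$, without periodicity in $\theta$.*

*(iii) If $j$ is active and $X=X(s)$ satisfies $X'^2\le Ck_j$ on $I_j$, then $|\nabla X|^2J\le Cnp_j$ on the $j$-th ring.*

*Proof.* For $\nu=1$ we have $Z_j\asymp\delta_j^{-1}$. For $\nu=2$ we have $Z_j=2\pi(\delta_j(1+\delta_j))^{-1/2}$. This gives (i).

On $I_j$ we have $ck_jW_j\le\sigma\le CW_j$. Since $|\partial_sF|\le Cb_j\sigma|\nabla F|$, the Cauchy-Schwarz inequality yields

$$(\operatorname{osc}_jF)^2\le Cb_j^2W_j\int_{I_j}|\nabla F|^2J\,ds.$$

Integration in $\theta$ proves (ii). For (iii), note that $|\nabla X|^2J\le Ck_j/(b_j^2\sigma)\le C/(b_j^2W_j)$ and $Z_j\asymp nb_j^2$. $\square$

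## 3. Construction of the vector field.

Let $\xi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. In the coordinates $(s,\theta)$ we define

$$u_n=\frac{n\,\xi(nb(s)^2)}{J(s,\theta)}\,\partial_\theta.$$

On every active ring, $u_n=nJ^{-1}\partial_\theta$.

**Proposition 1.** *The field $u_n$ is a smooth drift with compact support which follows the nest of Lemma 2.1. It satisfies $\|u_n\|_{L^\infty}\le Cn^{1+\nu}$. For $\nu=1$ and $2\le p<\infty$ it satisfies $\|u_n\|_{L^p}\le C_pn^{2-1/p}$.*

*Proof.* The support is a compact subset of $\mathbb R^2\setminus\{0\}$. The coefficient of $\partial_\theta$ multiplied by the density $\omega J$ does not depend on $\theta$, so $\operatorname{div}(\varphi u_n)=0$.

By Lemma 2.1, $|u_n|\le Cna/\sigma$. On the support, $1/\sigma\le1/\delta\le C(nb^2)^\nu$, and $ab^{2\nu}\le1$. This gives the uniform bound. For $\nu=1$ we have $1/\sigma\le1+n$, whence

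$$\int|u_n|^pd\gamma\le C_pn^p\iint a^p\sigma^{1-p}\omega\,ds\,d\theta\le C_pn^{2p-1}.\qquad\square$$

We also need the travel times in the ring $j=0$. For $s\in I_0$ and $\theta\in\mathbb R$ put

$$T(s,\theta)=\int_0^\theta J(s,\theta')\,d\theta',\qquad\Pi(s)=T(s,2\pi).$$

Thus $u_n\cdot\nabla T=n$, and $\Pi/n$ is the period. Write $d\mu_j=\omega(s)\,ds/\omega_j$.

**Lemma 3.1.** *There are a compact interval $I\subset\{k_0>0\}$ and a smooth $X_0\ge0$ supported in $I$ with $\int X_0\,d\mu_0=1$, both independent of $n$, such that for large $n$:*

*(i) $\int|e^{i\Lambda\Pi}-1|^2X_0\,d\mu_0\ge c\min(1,\Lambda^2)$ for all $\Lambda\in\mathbb R$;*

*(ii) $|\nabla T|\le C$ for $s\in I$ and $|\theta|\le3\pi/2$.*

*Proof.* As $n\to\infty$, $\delta$ tends to zero in $C^\infty(I_0)$. Hence $\Pi$ converges in $C^\infty(I_0)$ to a function $\Pi_\infty\asymp k_0$. There is a point where $\Pi_\infty>0$ and $\Pi_\infty'\ne0$. On a small interval $I$ around it, $|\Pi'|\asymp1$ for large $n$. Take any $X_0$ as in the statement. Then (i) follows by substituting $\Pi$ for $s$ on a subinterval where $X_0\ge c$.

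On $I$ we have $\sigma\asymp W_0$ and $|t_1'|+|t_1''|\le C\delta_0$. Differentiating (3) therefore gives $|\partial_sJ|\le CW_0$. Now $W_0$ is even, non-decreasing on $[0,\pi]$, and at least $1/2$ on $[\pi/2,3\pi/2]$. Thus $|\partial_sT|\le CW_0(\theta)$ for $|\theta|\le3\pi/2$. Since $|\nabla s|\le C/W_0$ and $|\partial_\theta T|\le C$, we obtain (ii). $\square$

## 4. Comparison of rings and test functions.

### 4.1. Transport between cross sections.

In this subsection and the next we fix $f\in\mathcal D$ and $\lambda\in\mathbb R$, and put

$$F=|f|,\qquad g=(A_{u_n}-i\lambda)f,\qquad e_j=n^{-1/2}\|\nabla f\|_j+n^{-1}\|g\|_j.$$

Let $\Phi:\mathbb C\to\mathbb R$ be smooth, convex and rotation invariant, with bounded second derivatives. Since $D\Phi(f)\cdot(if)=0$, the chain rule gives Kato's inequality $A_{u_n}\Phi(f)\ge D\Phi(f)\cdot g$. Hence every Lipschitz function $Y\ge0$ with compact support satisfies

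$$\int\Phi(f)\,u_n\cdot\nabla Y\,d\gamma\le\int|D\Phi(f)|\,\big(|g|Y+|\nabla f||\nabla Y|\big)\,d\gamma.\tag{4}$$

By mollification, (4) also holds for $\Phi(z)=(|z|-y)_+$, $y\ge0$, with $|D\Phi|$ replaced by $1$.

**Lemma 4.1.** *Let $S=\{j\}$ or $S=\{j,j+1\}$ consist of active indices. Let $X(s)$ be smooth and supported in $\bigcup_{i\in S}I_i$, with $0\le X\le C$ and $X'^2\le C\sum_{i\in S}k_i$. Let $q$ be a bounded real function on the circle with*

$$\int q\,d\theta=0,\qquad\int|q|\,d\theta\le2,\qquad\int q^2d\theta\le CZ_j.$$

*Let $V$ be one of the functions $(F-y)_+$, $|F-y|$, $(F-y)_+-(F-y')_+$ with $y,y'\ge0$, plus any constant. Then*

$$\Big|\iint VXq\,d\mu_j\,d\theta\Big|\le C\sum_{i\in S}e_i.$$

*Proof.* By linearity it suffices to treat $V=(F-y)_+$. For either sign, choose a periodic $\eta$ with $\eta'=\pm q$ and $0\le\eta\le2$. Put $Y=X(s)\eta(\theta)$. The left side of (4) is $\pm n\omega_j\iint VXq\,d\mu_j\,d\theta$. For $i\in S$ we have $\|Y\|_i\le C$, and Lemmas 2.1 and 2.2 give

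$$\|\nabla Y\|_i^2\le Cn+Cb_j^{-2}\int q^2d\theta\le Cn.$$

So the right side of (4) is at most $Cn\omega_j\sum_{i\in S}e_i$. $\square$

### 4.2. Control of a function by one neck.

The mean of $F$ on a cross section and its mean in the neck are

$$m_j(\theta)=\frac{\int Fk_j\,d\mu_j}{\int k_j\,d\mu_j},\qquad y_j=\int m_jp_j\,d\theta.$$

We also put $N_j^2=\iint F^2k_j\,ds\,d\theta$.

**Lemma 4.2.** *(i) If $j$ is active, then $\int\sup_{I_j}|F-y_j|^2\,p_j\,d\theta\le Ce_j^2$.*

*(ii) If $j$ and $j+1$ are active, then $|y_j-y_{j+1}|\le C(e_j+e_{j+1})$.*

*(iii) If $j$ is active, then $N_j\le C(y_j+e_j)$.*

*(iv) If $j$ or $j+1$ is not active, then $|N_j-N_{j+1}|\le C(e_j+e_{j+1})$.*

*Proof.* (i) Let $d^2=\int(m_j-y_j)^2p_j\,d\theta$. If $d>0$, apply Lemma 4.1 with $V=F$, $X=k_j$ and $q=(m_j-y_j)p_j/d$. This is allowed because $k'^2=4\zeta'^2k$ and $\int q^2\le\sup p_j$. We get $d\le Ce_j$. Since $|F-m_j|\le\operatorname{osc}_jF$ on $I_j$, Lemma 2.2(ii) finishes the argument.

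(ii) Let $d=|y_j-y_{j+1}|$. Truncate $F$ to the interval with endpoints $y_j,y_{j+1}$, and let $V$ be the distance of the truncated value from $y_j$. Then

$$0\le V\le d,\qquad d-|F-y_{j+1}|\le V\le|F-y_j|.$$

Take $X(s)=\int_{-\infty}^s(k_j-k_{j+1})$, which equals $1$ on $I_j\cap I_{j+1}$. By (i),

$$\iint VXp_{j+1}\,d\mu_jd\theta\ge d\int_{I_{j+1}}X\,d\mu_j-Ce_{j+1},$$

$$\iint VXp_j\,d\mu_jd\theta\le d\int_{I_{j+1}\setminus I_j}X\,d\mu_j+Ce_j.$$

Subtract, and use Lemma 4.1 with $q=p_{j+1}-p_j$. This gives $d\,\mu_j(I_j\cap I_{j+1})\le C(e_j+e_{j+1})$, and $\mu_j(I_j\cap I_{j+1})\ge c$.

(iii) Put $H^2=\int\sup_{I_j}F^2\,p_j\,d\theta$. By (i), $H\le y_j+Ce_j$. Use (4) with $\Phi(z)=|z|^2$ and $Y=k_j\eta$, where $\eta'=\frac1{2\pi}-p_j$ and $0\le\eta\le2$. The left side is at least $n\omega_j(cN_j^2-CH^2)$. Moreover $\|FY\|_j\le CN_j$, and Lemma 2.2 gives

$$\|F\nabla Y\|_j^2\le CnH^2+Cb_j^{-2}(N_j^2+Z_jH^2)\le Cn(N_j^2+H^2).$$

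Therefore $N_j^2\le CH^2+Ce_j(N_j+H)$, which implies (iii).

(iv) Here $b_j^2+b_{j+1}^2\le C/n$. Fix $s_*\in I_j\cap I_{j+1}$. For $i=j,j+1$, the number $N_i$ differs from $\|F(s_*,\cdot)\|_{L^2(d\theta)}$ by at most $\|\operatorname{osc}_iF\|_{L^2(d\theta)}\le Ce_i$. $\square$

**Proposition 2.** *For large $n$, all $f\in\mathcal D$ and all $\lambda\in\mathbb R$,*

$$\|f\|\le C\big(y_0+n^{-1/2}\|\nabla f\|+n^{-1}\|(A_{u_n}-i\lambda)f\|\big).$$

*Proof.* The active indices form an interval containing $0$. So Lemma 4.2 gives $N_j\le Cy_0+C\sum_ie_i$ for every $j$, where $i$ runs over the integers from $0$ to $j$. Since $J\asymp\delta_j+k_jw_j$ on $I_j$ and $\delta_jb_j^2\le1/n$, we also have

$$\|F\|_j^2\le CN_j^2+C\delta_j\int(\operatorname{osc}_jF)^2d\theta\le C(N_j^2+e_j^2).$$

As $\omega_j\asymp e^{-h|j|}$, it follows that

$$\omega_j^{1/2}\|F\|_j\le C\omega_j^{1/2}y_0+C\sum_{i\in\mathbb Z}e^{-h|j-i|/2}\omega_i^{1/2}e_i.$$

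Take $\ell^2$-norms in $j$ and apply Young's convolution inequality. $\square$

### 4.3. Almost invariant test functions.

We turn to upper bounds. In this subsection $u$ is an arbitrary drift.

**Lemma 4.3.** *If $f$ is Lipschitz and $0\le f\le1$, then*

$$\kappa_u\operatorname{Var}_\gamma(f)\le8\|\nabla f\|^2+16\|u\cdot\nabla f\|_{L^1}.$$

*Proof.* Put $f_0=f-\int f\,d\gamma$, $\tau=\kappa_u/4$ and $v=\tau(\tau-A_u)^{-1}f_0$. Then $v$ has mean zero, $|v|\le1$ and $\|v\|\le\|f_0\|$. From $\kappa_u\|v\|\le\|A_uv\|=\tau\|v-f_0\|$ we get $\|v\|\le\|f_0\|/2$. Hence $\|\nabla v\|^2\le\tau\langle f_0,v\rangle\le\tau\|f_0\|^2/2$. By (1),

$$\frac\tau2\|f_0\|^2\le\tau\langle f_0-v,f_0\rangle=-\langle A_uv,f_0\rangle\le\frac12\|\nabla v\|^2+\frac12\|\nabla f\|^2+\|u\cdot\nabla f\|_{L^1}.$$

Inserting the bound on $\nabla v$ proves the lemma. $\square$

Suppose that $u$ follows a nest. By the coarea formula we may relabel $\alpha$ so that $\Gamma_m=\{\alpha=m\}$ encloses Gaussian measure $m\in(0,1)$. The stream function of $\varphi u$ is constant on each $\Gamma_m$. Thus $\varphi u=\chi(\alpha)\nabla^\perp\alpha$ with $\chi$ continuous. We use the monotone first integral

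$$\psi=\int_{1/4}^{\alpha}|\chi(m)|\,dm,\qquad|\nabla\psi|=\varphi|u|\le|u|.$$

**Proposition 3.** *Let $2\le p\le\infty$ and $L\ge1$. If $u$ follows a nest whose curves satisfy $\ell_\varphi(\Gamma_m)\le L$, then*

$$\kappa_u\le CL^2\Big(1+\|u\|_{L^p}^{p/(2p-1)}\Big).$$

*Proof.* Put $M=\|u\|_{L^p}$, $U=\{\frac14<\alpha<\frac34\}$ and $Q=\int_{1/4}^{3/4}|\chi|$. The coarea formula gives

$$\int_U|\nabla\psi|\,d\gamma\le QL.\tag{5}$$

Suppose first that $Q>M^{p/(2p-1)}$. Take $f=\psi/Q$ on $U$, extended by $0$ inside and by $1$ outside. Then $u\cdot\nabla f=0$ and $\operatorname{Var}_\gamma(f)\ge1/8$. Interpolation between (5) and $\|\nabla\psi\|_{L^p}\le M$ yields

$$\|\nabla f\|^2\le Q^{-2}(QL)^{\frac{p-2}{p-1}}M^{\frac p{p-1}}\le L(M/Q)^{\frac p{p-1}}\le LM^{\frac p{2p-1}}.$$

Lemma 4.3 gives the claim.

Now suppose that $Q\le M^{p/(2p-1)}$. Let $U'=U\cap\{|x|<2\}$, so that $\gamma(U')\ge\frac12-e^{-2}>\frac13$. For $d<1/2$, the points of $U'$ within distance $d$ of $\partial U'$ have area at most $CLd$. Indeed, take a maximal $2d$-separated subset of $\Gamma_m\cap\{|x|<3\}$, for $m=\frac14$ or $\frac34$. The discs of radius $d$ around its points are disjoint. Each contains length at least $d$ of $\Gamma_m$, since $\Gamma_m$ has diameter greater than $1$. So there are at most $CL/d$ such points, and the discs of radius $3d$ around them cover the points of $U'$ within $d$ of $\Gamma_m$.

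Choose $d=c/L$ with $c$ small, and let $f=\min(1,\operatorname{dist}(\cdot,\mathbb R^2\setminus U')/d)$. Then $f=1$ on a set of measure at least $1/4$, and $f=0$ on a set of measure at least $1/2$. Also $|\nabla f|\le CL$. Since $\varphi\ge c$ on $U'$, (5) gives

$$\|u\cdot\nabla f\|_{L^1}\le CL\int_{U'}|\nabla\psi|\,dx\le CL^2Q.$$

By Lemma 4.3, $\kappa_u\le CL^2(1+Q)$. $\square$

**Remark 3.** A convex curve has length at most $2\pi t$ inside the disc of radius $t$. Integration in $t$ shows that its Gaussian length is less than $2$, and that the integral of $(1+|x|^2)e^{-|x|^2/4}$ along it is bounded by an absolute constant.

**Proposition 4.** *If $u$ follows a nest of circles, then $\kappa_u\le C(1+\|u\|_{L^\infty})^{1/3}$.*

*Proof.* Put $M=\|u\|_{L^\infty}$ and $d=(1+M)^{-2/3}/16$. The center $x_m$ and the radius $R_m$ of $\Gamma_m$ are $C^1$ in $m$. For $\frac14\le m\le\frac34$ let $\tilde\Gamma_m$ be the circle with center $x_m$ and radius $R_m+dm$. These circles are nested as well. Define $f=m$ on $\tilde\Gamma_m$, and extend $f$ by $\frac14$ inside and $\frac34$ outside. By Remark 3 both of these regions have measure at least $1/8$. So $\operatorname{Var}_\gamma(f)\ge c$.

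We first bound the transport term. Two distinct circles meet at most twice. Hence on $\tilde\Gamma_m$ the function $\alpha$ is either constant or takes each value at most twice. The total variation of $\psi$ along $\tilde\Gamma_m$ is therefore at most twice its oscillation there. That oscillation is at most $2Md$, because $\psi$ is constant on $\Gamma_m$. The coarea formula gives

$$\|u\cdot\nabla f\|_{L^1}=\int_{1/4}^{3/4}\int_{\tilde\Gamma_m}|d\psi|\,dm\le2Md.$$

Next we bound the energy. Let $\mathbf n$ be the outer normal. The normal velocity of $\Gamma_m$ is $v=R_m'+x_m'\cdot\mathbf n>0$, and $\int_{\Gamma_m}v\,d\ell_\varphi=1$. At the corresponding point, $\tilde\Gamma_m$ has normal velocity $v+d$. Since $R_m\ge c$,

$$\|\nabla f\|^2\le C\sup_m\int_{\Gamma_m}\frac{e^{-|x|^2/4}}{v+d}\,d\ell.\tag{6}$$

Let $v$ attain its minimum $v_*$ on $\Gamma_m$ at $x_*$. Then $v(x)=v_*+\beta|x-x_*|^2$ on $\Gamma_m$, with $\beta=|x_m'|/(2R_m^2)$. The normalization of $v$ and Remark 3 imply $v_*+\beta(1+|x_*|)^2\ge2c$.

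If $v_*\ge c$, the integral in (6) is bounded. Otherwise $\beta(1+|x_*|)^2\ge c$. On the arc where $|x-x_*|\ge(1+|x_*|)/2$ we then have $v\ge c/4$, which gives a bounded contribution. On the remaining arc, $e^{-|x|^2/4}\le C/(1+|x_*|)\le C\sqrt\beta$. Its contribution is at most

$$C\sqrt\beta\int_{\Gamma_m}\frac{d\ell}{d+\beta|x-x_*|^2}\le Cd^{-1/2}.$$

Lemma 4.3 now yields $\kappa_u\le C(d^{-1/2}+Md)\le C(1+M)^{1/3}$. $\square$

## 5. Proof of the main results.

Proposition 2 shows that an approximate eigenfunction cannot be small in the neck of the ring $j=0$. We now use the variation of the periods in that ring to control its phase.

**Proposition 5.** *For $\nu=1,2$ and all large $n$, one has $\kappa_{u_n}\ge cn$.*

*Proof.* Suppose that $\kappa_{u_n}<\varepsilon^2n$. We derive a contradiction when $\varepsilon$ is smaller than a constant independent of $n$. There are $\lambda=n\Lambda\in\mathbb R$ and $f\in\mathcal D$, of mean zero and norm one, such that $g=(A_{u_n}-i\lambda)f$ satisfies $\|g\|\le\varepsilon^2n$. Then $\|\nabla f\|\le\varepsilon\sqrt n$ and $e_0\le C\varepsilon$. Proposition 2 gives $y_0\ge c$.

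*1) The modulus away from the neck.* Let $p^\pm$ be the uniform probability density on $\pm[\pi/2,3\pi/2]$. Let $\mathfrak m$ be the probability measure $X_0p^+\,d\mu_0\,d\theta$. Apply Lemma 4.1 with $V=|F-y_0|$, $X=X_0$ and $q=p^+-p_0$, regarded on the circle. Together with Lemma 4.2(i), this gives

$$\int\big||f|-y_0\big|\,d\mathfrak m\le C\varepsilon.\tag{7}$$

Since $\mathfrak m\le C\gamma$, we also get $y_0\le C$.

*2) A first bound on $\Lambda$.* Fix a smooth function $Y(s,\theta)\in[0,1]$ with compact support in $\{k_0>0\}\times\{w>0\}$, equal to $1$ on the support of $\mathfrak m$. On the support of $Y$ we have $\sigma\ge c$, so $|u_n|\le Cn$ and $|\nabla Y|\le C$. Testing the equation for $f$ against $\bar fY$ gives

$$|\lambda|\int|f|^2Y\,d\gamma\le C\big(\|g\|+\|\nabla f\|^2+n\|\nabla f\|\big)\le C\varepsilon n^{3/2}.$$

By (7), the integral on the left is at least $c$. Thus $|\Lambda|\le C\varepsilon\sqrt n$.

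*3) Transport of the phase.* The rectangle $\Sigma=I\times[-3\pi/2,3\pi/2]$ covers each point of the plane at most twice. On $\Sigma$ put $v=fe^{-i\Lambda T}$. By Lemma 3.1(ii) and step 2, the $L^2$-norm of $\nabla v$ on $\Sigma$ is at most $C\varepsilon\sqrt n$. Moreover

$$u_n\cdot\nabla v=e^{-i\Lambda T}(g-A_0f).$$

Let $q$ be a bounded complex function on $[-3\pi/2,3\pi/2]$ with $\int q=0$, $\int|q|\le2$ and $\int|q|^2\le Cn$. Let $\eta$ be its primitive vanishing at both ends. By Lemma 2.2(iii) and step 2, the gradient of $X_0\eta e^{-i\Lambda T}$ has $L^2$-norm at most $C\sqrt n$. Multiply the last equation by $X_0\eta$ and integrate by parts on $\Sigma$. We obtain

$$\Big|\iint_\Sigma vX_0q\,d\mu_0\,d\theta\Big|\le\frac Cn\big(\|g\|+\sqrt n\,\|\nabla f\|\big)\le C\varepsilon.\tag{8}$$

From now on regard $p_0$ as supported in $[-\pi,\pi]$. Put $\tilde v(\theta)=\int vX_0\,d\mu_0$ and $z=\int\tilde vp_0\,d\theta$. As in Lemma 4.2(i), use (8) with $q$ proportional to $\overline{(\tilde v-z)}\,p_0$, and then apply Lemma 2.2(ii) to $v$. This gives

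$$\int\sup_I|v-z|^2\,p_0\,d\theta\le C\varepsilon^2.\tag{9}$$

Since $|v|=F$, comparison with Lemma 4.2(i) shows that $\big||z|-y_0\big|\le C\varepsilon$. After multiplying $f$ by a constant of modulus one, we may assume $z\ge0$.

*4) Closing the flow lines.* Use (8) with $q=p^\pm-p_0$. Since $v(s,\theta-2\pi)=v(s,\theta)e^{i\Lambda\Pi(s)}$, we find

$$\Big|\int v\,d\mathfrak m-y_0\Big|+\Big|\int ve^{i\Lambda\Pi}\,d\mathfrak m-y_0\Big|\le C\varepsilon.$$

Numbers $z_1,z_2$ of modulus one satisfy $|z_1-z_2|^2\le4(2-\operatorname{Re}z_1-\operatorname{Re}z_2)$. With (7), this yields

$$\int|f|\,|e^{i\Lambda\Pi}-1|^2d\mathfrak m\le4\int\big(2|f|-\operatorname{Re}v-\operatorname{Re}(ve^{i\Lambda\Pi})\big)d\mathfrak m\le C\varepsilon.$$

By (7) again, we may replace $|f|$ on the left by $y_0\ge c$. Lemma 3.1(i) then gives $\Lambda^2\le C\varepsilon$.

*5) Conclusion.* On $\Sigma$ we have $|f-z|\le|v-z|+C|\Lambda|$. So (9) and Lemma 2.2(ii) give

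$$\int\sup_{I_0}|f-z|\,p_0\,d\theta\le C\sqrt\varepsilon.$$

Furthermore $\|A_{u_n}(f-z)\|=\|g+i\lambda f\|\le Cn\sqrt\varepsilon$. Proposition 2, applied to $f-z$ with $0$ in place of $\lambda$, yields $\|f-z\|\le C\sqrt\varepsilon$. But $\|f-z\|\ge1$, since $f$ has mean zero and norm one. This is impossible for small $\varepsilon$. $\square$

### 5.1. Proof of Theorems 1.1 and 1.2.

The upper bound in Theorem 1.1 is Proposition 4. The upper bound in Theorem 1.2 follows from Proposition 3 with $L=2$ and Remark 3.

For the lower bounds we may assume that $M$ is large, because $u=0$ has relaxation rate $1$. For Theorem 1.1 take $\nu=2$ and $n=cM^{1/3}$. For Theorem 1.2 take $\nu=1$ and $n=cM^{p/(2p-1)}$. If $c$ is small enough, Proposition 1 shows that $u_n$ satisfies the required bound on its norm. Proposition 5 and Remark 1 give $\rho_{u_n}\ge\kappa_{u_n}\ge c'n$. $\square$
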